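\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\lf}{\mathrm{lf}}
\newcommand{\pp}{\,\|\,}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Long-run frequencies in Process Rewrite Systems\\ cannot be approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzelli showed that one can decide whether a Process Rewrite System (PRS) has a run in which a given action occurs infinitely often. We ask instead for a run in which the lower limit frequency of the action exceeds a threshold $q$. For every rational $q$ with $0<q<1$ this problem is $\Sigma^0_2$-complete. Moreover, the best achievable lower frequency cannot be approximated within any fixed error below $1/2$. Both results hold over two actions and for the subclass PAN. The same problem is decidable for all PRSs when $q=0$. It is decidable at every rational threshold for Petri nets and for PAD, hence for every class of Mayr's hierarchy other than PAN and PRS.
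\end{abstract}

\section{Introduction}

Recursion and the creation of concurrent processes are two common reasons for a program to have infinitely many states. Pushdown processes model the first and Petri nets the second. Mayr's Process Rewrite Systems (PRSs) \cite{mayr} contain both models and still have a decidable reachability problem. Model checking of action-based linear temporal logic (ALTL) is undecidable for PRSs \cite{bh}, because a formula can prescribe the order of actions and so make independent processes communicate.

Bozzelli \cite{boz} proved decidability for properties that ignore this order. Her acceptance conditions say only whether each of several sets of rules is used never, finitely often, or infinitely often. They suffice to express action-based fairness. One would like to say also \emph{how} fair a run is, by replacing ``$a$ occurs infinitely often'' with ``in the long run, more than a fraction $q$ of the steps are $a$-steps''. This is a mean-payoff condition in one dimension. Like Bozzelli's conditions, it only counts actions. It is unaffected by changing $o(n)$ of the first $n$ actions, or by moving all actions a bounded distance, so it does not appear to let processes communicate. We show that it does.

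\medskip\noindent\emph{Our contribution}: We prove that, for every $k\geq 2$, no algorithm distinguishes the following two cases for PRSs over the actions $a,b$:
\begin{itemize}
\item on some infinite run, eventually every $b$ comes right after $k$ consecutive $a$'s;
\item on every infinite run, the lower frequency of $a$ is at most $1/k$.
\end{itemize}
The systems we build belong to PAN, that is, they are Petri nets with procedure calls that return no value. It follows that the strict threshold problem is $\Sigma^0_2$-complete for each rational $q\in(0,1)$, and that the optimal lower frequency has no nontrivial approximation. Model checking a single fairness formula becomes $\Pi^1_1$-complete when its assumption is a frequency bound.

For one strict bound we also determine where undecidability begins. The problem is decidable for all PRSs at $q=0$. It is decidable at every $q$ for the two maximal classes of Mayr's hierarchy that do not contain PAN.

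\medskip\noindent\emph{Plan of the paper}: Section 2 fixes notation. Section 3 states the results and derives their consequences for model checking. Section 4 proves the lower bound. The decidable cases are proved in the Appendix.

\medskip\noindent\emph{Related Work}: The result of \cite{boz} was extended in \cite{bkrs} to the logic with strict ``eventually'', strict ``always'' and their past versions. That paper also proves undecidability for the fragment with ``until'' and for the fragment with ``next'' and ``infinitely often''. As in \cite{bh,bkrs}, we use the property to synchronize independent processes. The properties used there constrain the order of individual actions, which a frequency bound cannot do. The boundary is different too: those lower bounds hold already for PA processes, for which our problem is decidable.

Chatterjee and Velner \cite{cv} solved the mean-payoff problem for pushdown systems in polynomial time, and Michaliszyn and Otop \cite{mo} added a B\"uchi condition. Our treatment of PAD extends the good cycles of \cite{cv}. Undecidability is known for two-player mean-payoff games, on pushdown graphs \cite{cv} and, with Boolean combinations of several payoffs, on finite graphs \cite{vel}. The use of phases long enough to outweigh the past is familiar from that work. There an opponent punishes an incorrect simulation, whereas here there is no opponent and only one payoff. We know of no earlier undecidability result for frequency conditions on PRSs.

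\section{Preliminaries}

\subsection{Process Rewrite Systems}

Process terms over a finite set $Var$ of variables are given by
\[
t::=\varepsilon\ \mid\ X\ \mid\ t.t\ \mid\ t\pp t\qquad (X\in Var).
\]
Both operations are associative with unit $\varepsilon$, and $\|$ is commutative. We write $X^n$ for $n$ parallel copies of $X$. As in \cite{boz}, the right operand of a sequential composition runs first, so \emph{contexts} are given by $C::=[\,]\mid C\pp t\mid t.C$.

\begin{Definition}
A \emph{PRS} $\Re$ over a finite set of actions is a finite set of rules $l\xrightarrow{a}r$, where $l\neq\varepsilon$ and $r$ are terms and $a$ is an action. Such a rule gives a \emph{step} $C[l]\xrightarrow{a}C[r]$ for every context $C$.
\end{Definition}

A \emph{path} is a sequence of consecutive steps, and its \emph{trace} is its sequence of actions. From now on, a \emph{run} is an infinite path.

A PRS is a \emph{Petri net} if ``$.$'' occurs in no rule, a \emph{PAN} if ``$.$'' occurs in no left-hand side, and a \emph{PAD} if ``$\|$'' occurs in no left-hand side. The remaining proper subclasses in Mayr's hierarchy (finite-state systems, BPA, BPP, pushdown processes and PA) are contained in PAD.

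A PRS is in \emph{normal form} if each rule is a \emph{PAR rule} (one without ``$.$''), a \emph{call} $X\to Y.Z$, or a \emph{return} $X.Y\to Z$. After a call $X\to Y.Z$, the variable $Y$ is resumed without a return rule if $Z$ is rewritten to $\varepsilon$.

\subsection{A fragment of ALTL}

Let $\psi$ be a Boolean combination of actions. A run satisfies $F\psi$ if one of its actions satisfies $\psi$, and $GF\psi$ if infinitely many do. We write $FG\psi$ for $\neg GF\neg\psi$.

\begin{Proposition}[{\cite[Theorem 3.1]{boz}}]\label{prop:boz}
Given a PRS, a term $t$ and a Boolean combination $\varphi$ of formulae $F\psi$ and $GF\psi$, it is decidable whether all runs from $t$ satisfy $\varphi$.
\end{Proposition}

\subsection{Counter machines}

A \emph{counter machine} has finitely many states, counters $1,\dots,d$ ranging over $\mathbb N$, and finitely many instructions $(p,op,p')$. Here $p,p'$ are states and $op$ is one of $inc_i$, $dec_i$, $zero_i$, $nop$. The operation $dec_i$ requires counter $i$ to be positive, and $zero_i$ requires it to be $0$. The machine is \emph{immortal} if it has an infinite computation from \emph{some} configuration, and \emph{mortal} otherwise.

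The next facts are standard; for the first see \cite{hooper,ks}. We recall the arguments because the arbitrary starting configuration matters.

\begin{Proposition}\label{prop:cm}
Immortality is $\Sigma^0_2$-hard. It is $\Sigma^1_1$-hard to decide whether, from some configuration, there is a computation that uses a given instruction $\delta^*$ infinitely often.
\end{Proposition}

\begin{proof}
Whether a deterministic counter program $N$ diverges on some input is $\Sigma^0_2$-complete. Build a machine with two special counters $x,t$ which repeats the following: empty all other counters, increment $t$, copy $x$ and $t$, simulate $N$ on $x$ for $t$ steps, and stop if $N$ has halted. Every inner loop exhausts a counter, so from any configuration the machine stops or reaches the head of the outer loop. From there it runs forever iff $N$ diverges on the current $x$.

Whether a recursive tree $T\subseteq\mathbb N^*$ has an infinite branch is $\Sigma^1_1$-complete. Let one counter code a finite sequence, under a computable bijection between $\mathbb N$ and $\mathbb N^*$. Repeat the following: empty the other counters, append a guessed number to the sequence, stop unless the result is in $T$, and execute a $nop$ instruction $\delta^*$. After its first use of $\delta^*$ any computation is at the head of this loop. So $\delta^*$ can recur iff $T$ has an infinite branch.
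\end{proof}

\section{Frequency acceptance}

\begin{Definition}
Let $A(n)$ be the number of $a$'s among the first $n$ actions of a run $\pi$. The \emph{lower frequency} of $a$ is $\lf_a(\pi)=\liminf_{n\to\infty}A(n)/n$. The \emph{value} of a variable $X$ is the supremum of $\lf_a(\pi)$ over the runs from $X$, or $0$ if there is none.
\end{Definition}

For a rational $q\in[0,1)$ we study the following problem.

\begin{description}
\item[Problem 1:] \emph{Given a PRS and a variable $X$, decide whether some run $\pi$ from $X$ has $\lf_a(\pi)>q$.}
\end{description}

Our main result is a reduction with an arbitrarily large gap.

\begin{Theorem}\label{thm:gap}
From a counter machine $M$ and an integer $k\geq2$ one can compute a PAN in normal form over $\{a,b\}$ and a variable $X_0$ such that:
\begin{enumerate}
\item if $M$ is immortal, some run from $X_0$ has its trace in $\{a,b\}^*(a^*a^kb)^\omega$, and so has $\lf_a\geq k/(k+1)$;
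\item if $M$ is mortal, every run from $X_0$ has $\lf_a\leq 1/k$.
\end{enumerate}
\end{Theorem}

The next theorem shows that $1/k$ cannot be replaced by $0$, and that PAN cannot be replaced by a class of the hierarchy that does not contain it.

\begin{Theorem}\label{thm:dec}
Problem 1 is decidable for all PRSs when $q=0$. It is decidable for Petri nets and for PAD for every rational $q\in[0,1)$.
\end{Theorem}

\subsection{Model-checking of PRSs}

We first draw the consequences of Theorem \ref{thm:gap}. The last item also uses Lemmata \ref{lem:complete} and \ref{lem:sound}, which are the two halves of its proof.

\begin{Theorem}\label{thm:mc}
Fix a rational $q$ with $0<q<1$. The following hold both for PAN and for PRSs.
\begin{enumerate}
\item Over two actions, Problem 1 is $\Sigma^0_2$-complete. Its variant with $\geq q$ is $\Sigma^0_2$-hard.
\item For no fixed $\eta<1/2$ is there an algorithm that computes the value with additive error at most $\eta$.
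\item Over three actions, it is $\Pi^1_1$-complete to decide whether all runs from a variable satisfy $(\lf_a>q)\rightarrow FG\neg c$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(1) For hardness of both variants, apply Theorem \ref{thm:gap} with $1/k<q<1-1/k$. For membership, a run with $\lf_a>q$ exists iff there are a rational $q'>q$ and an integer $n_0$ such that some run satisfies $A(n)\geq q'n-n_0$ for all $n$. Each term has a computable finite set of successors. By K\"onig's lemma, it is enough to have arbitrarily long finite paths satisfying these inequalities, which is a $\Pi^0_1$ condition on $q',n_0$.

(2) Choose $k$ with $1/k+\eta<1/2$. Comparing the approximation with $1/2$ would decide immortality.

(3) Membership is immediate. Take $k$ as in (1). In the system of Section \ref{sec:construction}, relabel with $c$ the rules (\ref{rule:control}) that belong to a given $nop$ instruction $\delta^*$. This changes no $a$-step. By Lemmata \ref{lem:complete} and \ref{lem:sound}, some run has $\lf_a>q$ and infinitely many $c$'s iff $M$ can use $\delta^*$ infinitely often from some configuration. Apply Proposition \ref{prop:cm}.
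\end{proof}

The constant answer $1/2$ has error at most $1/2$, so item 2 is optimal. With $GFa$ as its assumption, the formula of item 3 falls under Proposition \ref{prop:boz}.

\section{Undecidability result for PAN}

Let us describe the idea first. Several independent processes repeatedly call procedures, which we name \emph{gadgets}. A gadget writes blocks of equal letters whose lengths grow geometrically, and its last and longest block consists of $b$'s. Finished gadgets therefore contribute few $a$'s. The letter $a$ can fill a noticeable part of the first $n$ steps only if an unfinished gadget has a block of $a$'s of length roughly $n$.

On a logarithmic time axis, a gadget is thus a finite pattern that can be placed at any offset, and a run of high lower frequency must cover the axis with patterns. We give each instruction of $M$ periodic patterns with their own prime periods. The patterns are so sparse that a long interval can be covered only if all the processes concerned choose the same instruction. This forces the processes to agree.

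A process might still run tiny gadgets, invisible to the frequency, between two large ones. To prevent this, large gadgets overlap in time, and each process lets only consecutive gadgets overlap.

\subsection{The construction}\label{sec:construction}

We may assume that $d\geq2$ and that each counter $i$ has an $inc_i$ and a $zero_i$ instruction. Missing ones can be added from one fresh state to another. Replace every $zero_i$ instruction by a path of four instructions through fresh states, with operations
\[
close_i,\quad rest_i,\quad open_i,\quad nop.
\]
Here $close_i$ acts as $zero_i$, while $rest_i$ and $open_i$ act as $nop$. This preserves both properties in Proposition \ref{prop:cm}. From now on $M$ is the modified machine and $\Delta$ its set of instructions.

There are processes $0,\dots,d$. Process $0$ holds the state and process $i\geq1$ holds counter $i$. All processes \emph{take part} in every instruction, except that process $i$ takes no part in a $rest_i$ instruction.

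A \emph{tag} is a pair $\mu=(\delta,e)\in\Delta\times\{0,1\}$, and $e$ is its \emph{parity}. Let $\nu_\mu\in\{d,d+1\}$ be the number of processes taking part in $\delta$. Choose distinct primes $P_\mu>3(d+1)^2$ and put
\[
h_\mu=\lceil P_\mu/\nu_\mu\rceil,\quad W=\prod_\mu P_\mu,\quad R=13W,\quad m=2(d+1),\quad K=4k(m+1).
\]
Since $h_\mu+2<P_\mu/\nu_\mu+3$ and $3(\nu_\mu-1)<P_\mu/\nu_\mu$, we have
\begin{equation}\label{eq:density}
(\nu_\mu-1)(h_\mu+2)<P_\mu\leq\nu_\mu h_\mu .
\end{equation}
For $j\in\mathbb Z$ define the letter
\[
\gamma^\mu_j=\begin{cases}a&\text{if }1\leq j\leq 8W\text{ and }(j\bmod P_\mu)\leq h_\mu,\\ b&\text{otherwise.}\end{cases}
\]

\paragraph{Gadgets.} Each tag $\mu$ has variables $H^\mu_0,\dots,H^\mu_R$ and $T^\mu_1,\dots,T^\mu_R$. Omitting the superscript, let $H_{R+1}=\varepsilon$ and $\tau=T_1^{K}\pp T_2^{K^2}\pp\cdots\pp T_R^{K^R}$. The rules, for $1\leq j\leq R$, are
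\[
H_0\xrightarrow{b}H_0\pp\tau,\qquad H_0\xrightarrow{b}H_1\pp\tau,\qquad
H_j\pp T_j\xrightarrow{\gamma_j}H_j,\qquad H_j\pp T_j\xrightarrow{\gamma_j}H_{j+1}.
\]
To reach $\varepsilon$, a path from $H_0$ must consume every $T_j$. So the traces of the paths from $H_0$ to $\varepsilon$ are exactly the words
\begin{equation}\label{eq:word}
\gamma_0^{\,s}\ \gamma_1^{\,sK}\ \gamma_2^{\,sK^2}\cdots\gamma_R^{\,sK^R}\qquad(s\geq1).
\end{equation}
We call $s$ the \emph{scale} and $\gamma_j^{\,sK^j}$ \emph{block} $j$. Blocks $0$ and $R$ consist of $b$'s. Every path from $H_0$, even an infinite one, contains only finitely many $a$'s.

\paragraph{Processes.} All remaining rules have action $b$. For each state $p$ and each $i\geq1$ we take
\begin{gather*}
X_0\to Q_{p,1}\pp S_0\pp S_1\pp Y_1\pp\cdots\pp Y_d,\\
Y_i\to Y_i.Z_i,\qquad Z_i\to O_i\pp S_0\pp S_1,\qquad E\pp S_0\pp S_1\to\varepsilon .
\end{gather*}
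For each tag $\mu=(\delta,e)$ with $\delta=(p,op,p')$ we take the call $L_\mu\to S_e.H^\mu_0$ and the following \emph{launching rules}. Process $0$ has the rule
\begin{equation}\label{rule:control}
Q_{p,e}\pp S_e\to Q_{p',1-e}\pp L_\mu .
\end{equation}
Process $i\geq1$ has the rule
\[
\begin{array}{rcll}
O_i\pp S_e&\to&D_{i,1-e}\pp L_\mu&\text{if }op=open_i,\\
D_{i,e}\pp S_e&\to&D_{i,1-e}\pp L_\mu\pp U&\text{if }op=inc_i,\\
D_{i,e}\pp S_e\pp U&\to&D_{i,1-e}\pp L_\mu&\text{if }op=dec_i,\\
D_{i,e}\pp S_e&\to&E\pp L_\mu&\text{if }op=close_i,\\
D_{i,e}\pp S_e&\to&D_{i,1-e}\pp L_\mu&\text{if $op$ is $nop$ or has an index other than $i$.}
\end{array}
\]
This is a PAN in normal form.

Process $0$ works at the top level of the term. Process $i\geq1$ is a succession of calls of $Z_i$, which we call \emph{sessions}. A PAR rule cannot match across a sequential composition, so each session has private copies of $S_0$, $S_1$ and $U$.

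In a run, each use of a launching rule creates one gadget, with tag $\mu$. The gadget \emph{terminates} when the ensuing call of $H_0^\mu$ reaches $\varepsilon$, which gives back $S_e$. It is \emph{active at time $n$} if it has been launched but has not terminated within the first $n$ steps. A gadget of process $i$ with parity $e$ belongs to the \emph{slot} $(i,e)$. There are $m$ slots. We number the gadgets of each process in order of launch. The following properties hold.

\begin{description}
\item[P1.] At any time, at most one gadget of each slot is active.
\item[P2.] Two gadgets of process $i$ that are active at the same time have consecutive numbers. If $i\geq1$, they belong to the same session.
\item[P3.] The instructions of the successive gadgets of process $0$ form a path in the state graph of $M$. In process $i\geq1$, an $open_i$ gadget is the first of its session and a $close_i$ gadget is the last. A session can end only if no $U$ remains after its last launch.
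\end{description}

Indeed, a session ends only after all its gadgets have terminated. Within a session, or within process $0$, there is one copy of each $S_e$ and the parities alternate. So gadget $j$ terminates before gadget $j+2$ is launched. This gives P1 and P2, and P3 can be read off the rules.

\subsection{From computations to runs}

\begin{Lemma}\label{lem:complete}
For every infinite computation of $M$ there is a run from $X_0$, with trace in $\{a,b\}^*(a^*a^kb)^\omega$, in which the instructions launched by process $0$ form a suffix of that computation.
\end{Lemma}

\begin{proof}
Take a suffix $\delta_1\delta_2\cdots$ that does not start inside one of the four-instruction paths. Let it start in state $p$ with counter values $v_1,\dots,v_d$. From $X_0$ we can reach the parallel composition of $Q_{p,1}\pp S_0\pp S_1$ and the terms $Y_i.(D_{i,1}\pp S_0\pp S_1\pp U^{v_i})$. To do so, process $i$ runs one $open_i$ gadget of suitable parity and then $v_i$ gadgets for $inc_i$.

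In \emph{round} $r\geq1$, each process taking part in $\delta_r$ launches a gadget with tag $\mu=(\delta_r,r\bmod2)$. Write $\nu,h,P$ for the parameters of $\mu$. We give these $\nu$ gadgets the scales $K^{x_u}$, where
\[
x_u=(7r-1)W+uh\qquad(0\leq u<\nu).
\]
By (\ref{eq:density}), $(7r-1)W\leq x_u<7rW$. Say that a block of length $K^\ell$ has \emph{level} $\ell$. The blocks of round $r$ have levels at least $(7r-1)W$ and less than $7rW+R=(7(r+2)-1)W$. In particular, each level has at most $m$ blocks.

Let $7rW\leq\ell<7(r+1)W$. As $\nu h\geq P$, there is a $u$ with $(\ell-x_u)\bmod P<h$. Also $1\leq\ell-x_u<8W$. So the blocks of levels $\ell$ and $\ell+1$ of this gadget both consist of $a$'s. Fix one such gadget and call it the \emph{carrier} of $\ell$.

The run proceeds in stages $\ell=6W,6W+1,\dots$. Stage $\ell$ does the following.
\begin{itemize}
\item If $\ell=(7r-1)W$, it launches and calls the gadgets of round $r$. If the operation of $\delta_r$ is $open_i$, it first ends the session of process $i$ and starts a new one.
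\item It executes all blocks of level $\ell$ that have not been executed yet.
\item If $\ell\geq7W$, it also executes the carrier's block of level $\ell+1$.
\end{itemize}
The launches are possible, since all rounds up to $r-2$ have terminated and the numbers of $U$'s equal the counter values. In the case of $open_i$, the two preceding operations are $close_i$ and $rest_i$. The old session is then exactly $E\pp S_0\pp S_1$, and it can end.

For $\ell\geq7W$ we order stage $\ell$ as follows. The carrier first executes its block of level $\ell$, if it has not done so, and then writes its $K^{\ell+1}$ further $a$'s. The other steps of the stage are independent of the carrier. There are at most $mK^\ell+m+3\leq K^{\ell+1}/k$ of them. We insert them one at a time, each after $k$ more of these $a$'s. From stage $7W$ on, every $b$ then comes right after $k$ consecutive $a$'s. There are infinitely many $b$'s, so the trace has the required form.
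\end{proof}

\subsection{From runs to computations}

\begin{Lemma}\label{lem:sound}
Let $\pi$ be a run from $X_0$ with $\lf_a(\pi)>1/k$. Then process $0$ launches infinitely many gadgets, and a suffix of their sequence of instructions is a computation of $M$ from some configuration.
\end{Lemma}

\begin{proof}
By P1, at most $m$ gadgets never terminate, and together they write finitely many $a$'s. Every other gadget writes a word (\ref{eq:word}). If its scale is $s$, call $x=\lfloor\log_Ks\rfloor$ its \emph{offset}. A terminating gadget with tag $\mu$ and offset $x$ \emph{covers level $\ell$} if it is active at time $K^\ell$ and one of $\gamma^\mu_{\ell-x-1}$, $\gamma^\mu_{\ell-x}$ is $a$.

\medskip\noindent\textbf{Step 1: every large level is covered.}
Suppose that no gadget covers $\ell$, and let $n=K^\ell$. A word (\ref{eq:word}) has at most $2sK^{R-1}$ letters $a$, which is at most a fraction $2/K$ of its length. So the gadgets that have terminated by time $n$ have written at most $2n/K$ letters $a$ in total.

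Now consider a terminating gadget that is active at time $n$. It has not begun any block $j\geq1$ with $j>\ell-x$, because block $j-1$ alone has length at least $n$. Blocks $\ell-x$ and $\ell-x-1$, if they exist, consist of $b$'s, and so does block $0$. Hence the $a$'s written so far lie in blocks $j\leq\ell-x-2$, and their number is at most $2sK^{\ell-x-2}<2n/K$. At most $m$ gadgets are active, so
\[
A(n)\leq\frac{2(m+1)}{K}\,n+O(1)=\frac{n}{2k}+O(1).
\]
Since $\lf_a(\pi)>1/k$, this holds for only finitely many $\ell$.

\medskip\noindent\textbf{Step 2: the processes agree.}
\emph{Window $w$} consists of the levels $wW,\dots,(w+1)W-1$. A gadget \emph{meets} a window if it covers one of its levels.

A gadget with offset $x$ can cover only levels from $x+1$ to $x+8W+1$. It performs more than $K^{x+13W}$ steps, so it has not terminated at time $K^{x+13W}$. Thus, if it covers $\ell$, it is active from time $K^\ell$ to time $K^{\ell+5W-1}$. Together with P1, this gives three properties.
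\begin{description}
\item[A.] If one gadget meets windows $w$ and $w'$, then $|w-w'|\leq8$.
\item[B.] If different gadgets of one slot meet windows $w$ and $w'$ respectively, then $|w-w'|\geq5$.
\item[C.] Two gadgets that meet adjacent windows are active at a common time.
\end{description}

A \emph{team} consists of a tag $\mu=(\delta,e)$ and one gadget with tag $\mu$ from each process taking part in $\delta$. It \emph{serves} window $w$ if all its gadgets meet $w$. We claim that every large window is served by a team.

Suppose that $w$ is not served. By B, for each tag $\mu$ at most $\nu_\mu-1$ gadgets with that tag meet $w$. Each of them covers levels in at most $h_\mu+2$ residue classes modulo $P_\mu$. By (\ref{eq:density}), some class modulo $P_\mu$ is missed by all of them. The window consists of $\prod_\mu P_\mu$ consecutive integers. By the Chinese remainder theorem, one of its levels lies in the missed class for every $\mu$. That level is not covered, so the claim follows from Step 1.

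We need one more property.
\begin{description}
\item[D.] If different teams of the same parity serve $w$ and $w'$ respectively, then $|w-w'|\geq5$.
\end{description}
Otherwise, by B, the teams have the same gadget of process $0$. They then have the same tag and the same slots, and by B again they are equal.

\medskip\noindent\textbf{Step 3: no gadget is skipped.}
Choose $w_1$ so that all windows from $w_1$ on are served. Given $w_r$, let $\Theta_r$ be a team serving $w_r$, and let $w_{r+1}-1$ be the last window that $\Theta_r$ serves. This window exists by A. The $w_r$ increase and the teams $\Theta_r$ are pairwise different.

The teams $\Theta_r$ and $\Theta_{r+1}$ serve adjacent windows, so by D they have opposite parities. Hence $\Theta_r$ and $\Theta_{r+2}$ have the same parity, and D gives $w_{r+2}-(w_{r+1}-1)\geq5$. Thus $w_{r+1}-w_r\geq4$ for all $r\geq2$. For such $r$, the team $\Theta_{r+2}$ serves the window $w_{r+3}-1\geq w_r+11$. By A, it has no gadget in common with $\Theta_r$.

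Let $\delta_r$ be the instruction of $\Theta_r$. When process $i$ takes part in $\delta_r$, let $N_i(r)$ be the number of its gadget in $\Theta_r$. For $r\geq2$ we have, whenever both sides are defined,
\begin{equation}\label{eq:numbers}
N_i(r+1)=N_i(r)\pm1,\qquad N_i(r+2)>N_i(r).
\end{equation}
The first relation follows from C and P2. The second follows from P1, since the two gadgets are different, share a slot, and the second is active at a later time than the first. If process $i$ takes part in three consecutive instructions, (\ref{eq:numbers}) forces both signs to be $+$.

Process $0$ always takes part. So $\delta_2\delta_3\cdots$ is a suffix of the sequence of instructions it launches, and by P3 it is a path in the state graph. On this path, two occurrences of $rest_i$ are at distance at least $4$. Hence, if $r\geq3$ and process $i$ takes part in $\delta_r$ and $\delta_{r+1}$, it also takes part in $\delta_{r-1}$ or $\delta_{r+2}$. In that case
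\begin{equation}\label{eq:next}
N_i(r+1)=N_i(r)+1,
\end{equation}
and for $i\geq1$ the two gadgets lie in one session, by C and P2.

\medskip\noindent\textbf{Step 4: the counters are correct.}
Fix $i\geq1$. For $r\geq3$, let $v_i(r)$ be the number of $U$'s in the session of gadget $N_i(r)$ just after that gadget is launched. Put $v_i(r)=0$ if the operation of $\delta_r$ is $rest_i$.

Suppose that the operation of $\delta_r$ is $close_i$. Then that of $\delta_{r+2}$ is $open_i$. By (\ref{eq:numbers}) and P3, gadget $N_i(r+2)$ begins a later session. So the session of $N_i(r)$ ends, and $v_i(r)=0$ by P3.

Now let $r\geq4$. If the operation of $\delta_r$ is $rest_i$, the previous one is $close_i$, and $v_i(r-1)=v_i(r)=0$. If it is $open_i$, the previous one is $rest_i$ and a new session starts, so again both values are $0$. In all other cases (\ref{eq:next}) applies to $r-1$. The launching rule then changes $v_i(r-1)$ into $v_i(r)$ exactly as the operation changes counter $i$. A decrement occurs only at a positive value, and we have seen that $close_i$ occurs only at $0$.

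Thus $\delta_4\delta_5\cdots$ is a computation of $M$ from the counter values $v_1(3),\dots,v_d(3)$.
\end{proof}

Lemmata \ref{lem:complete} and \ref{lem:sound} prove Theorem \ref{thm:gap}.

\section*{Conclusion}

B\"uchi acceptance for PRSs can be strengthened to positive lower frequency without losing decidability. It cannot be strengthened to any rational threshold in $(0,1)$, even approximately. For one strict bound, the undecidable classes of Mayr's hierarchy are exactly PAN and PRS.

Our lower bound uses the fact that the frequency must be high at all late times. We have not settled the corresponding problem for the upper limit frequency, nor the existence of a run of frequency exactly $1$. Theorem \ref{thm:dec} does not cover non-strict bounds or several simultaneous bounds.

\appendix
\section*{APPENDIX}

\section{Definitions and simple properties}

We use the following version of Mayr's normalization \cite{mayr}.

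\begin{Lemma}\label{lem:nf}
From a PRS $\Re$ one can compute a PRS $\Re'$ in normal form, with at most two variable occurrences in each right-hand side and with some rules declared \emph{auxiliary}. From any variable of $\Re$, the traces of the paths of $\Re$ are exactly those of the paths of $\Re'$ with auxiliary steps erased. If $\Re$ is a PAD, so is $\Re'$.
\end{Lemma}

\begin{proof}
Write the terms in the rules without redundant $\varepsilon$'s and with ``$.$'' associated to the right. Introduce a variable $\br{s}$ for each subterm $s$, where $\br{X}=X$, $\br{\varepsilon}=\varepsilon$, and equal terms get the same variable. Replace each rule $l\xrightarrow{a}r$ by $\br{l}\xrightarrow{a}\br{r}$. For each subterm $s\circ s'$, where $\circ$ is either operation, add the auxiliary rule $\br{s\circ s'}\to\br{s}\circ\br{s'}$. Add the converse auxiliary rule if $s\circ s'$ occurs in a left-hand side.

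Erasing brackets maps auxiliary steps to equalities and the other steps to steps of $\Re$. Conversely, take a reachable term of $\Re'$ whose erasure is $t$. Every left operand of ``$.$'' in it is a variable $\br{s}$ with $s$ not a sequential composition. Unfolding as far as possible therefore gives the term $\hat t$ obtained from $t$ by bracketing each outermost left operand. If $t=C[l]$, then $\hat t=C'[\hat l]$ for a context $C'$ whose erasure is $C$. The converse rules fold $\hat l$ into $\br{l}$, so every step from $t$ can be simulated.
\end{proof}

Let $q=u/v$ with integers $0\leq u<v$. Give weight $v-u$ to $a$-steps, $-u$ to the other steps, and $0$ to auxiliary steps. On a run with $\lf_a>q$, the weights of the prefixes tend to $+\infty$. The same holds on a run of $\Re'$ that simulates it.

A \emph{loop} on a term $t\neq\varepsilon$ is a finite path from $t$ to some $C[t]$, where some $C_0[t]$ is reachable from the initial variable. A loop can be repeated forever. If its weight is positive, repeating it and erasing auxiliary steps gives an ultimately periodic trace with $\lf_a>q$.

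In normal form, a call $X\to Y.Z$ \emph{returns} in a given path if the term descended from $Z$ becomes $\varepsilon$, or becomes a variable $V$ to which a rule $Y.V\to X'$ is applied. Its \emph{result} is $Y$ or $X'$, respectively. Until then, the steps inside the call are independent of all other steps. So a returning call can be executed without interruption as soon as it is made.

\section{Proof of Theorem \ref{thm:dec}}

\subsection{Threshold zero}

We show that a run with infinitely many $a$'s yields a loop containing $a$. Problem 1 for $q=0$ is then equivalent to the existence of a run satisfying $GFa$, and Proposition \ref{prop:boz} applies. By Lemma \ref{lem:nf} we may assume normal form. The argument follows the division into a parallel and a sequential case in \cite{boz}.

A \emph{frame} is the whole run, or the part of it that rewrites the term descended from $Z$ after a call $X\to Y.Z$. The \emph{moves} of a frame are the PAR steps and the calls made at its top level. A call is taken together with all steps inside it and its return, if any.

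Suppose that some frame has infinitely many moves containing an $a$. Execute its moves one after another, in the order in which they start. Cut each non-returning call to a finite prefix, keeping an $a$ if it has one. This is a path, since results only become available earlier. Let $t_n$ be the multiset of variables at the top level after $n$ moves. By Dickson's lemma there are $n<n'$ such that $t_n\subseteq t_{n'}$ and one of the moves $n+1,\dots,n'$ contains an $a$. These moves form a loop on $t_n$.

Otherwise, every frame with infinitely many $a$'s makes a call whose frame has infinitely many $a$'s. This gives an infinite chain of nested frames, infinitely many of which start with the same variable $Z$. Follow one of these until it has written an $a$ and has afterwards opened another one. This is a path from $Z$ to some $C[Z]$ containing $a$.

\subsection{Petri nets}

Suppose that the weights tend to $+\infty$ on some run. By Dickson's lemma, the run has an infinite nondecreasing subsequence of markings. The segment between the first of these and a sufficiently late one is a positive loop. So Problem 1 asks whether the weights tend to $+\infty$ on some run.

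Add a place $B$, and let every rule change the number of tokens in $B$ by its weight. Add an always enabled rule, with a new action $in$, that puts a token in $B$. Add a rule, with a new action $out$, that removes one.

If the weights tend to $+\infty$, a finite initial supply of tokens permits the whole run together with infinitely many $out$ steps. Conversely, finitely many $in$ steps and infinitely many $out$ steps force the weights of the original steps to tend to $+\infty$. So it suffices to test for a run satisfying $FG\neg in\wedge GF\,out$, using Proposition \ref{prop:boz}.

\subsection{PAD}

Apply Lemma \ref{lem:nf}. Every path from a variable determines a tree whose nodes are occurrences of variables, with the initial one as root. A node that is rewritten carries one of three kinds of move:
\begin{itemize}
\item a PAR step, whose children are the variables of the right-hand side;
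\item a complete returning call, whose child is the result;
\item the single step $X\to Y.Z$ of a call that does not return in this path, whose child is $Z$.
\end{itemize}
Each node has at most two children. The weight of a finite path is the sum of the weights of its moves. Conversely, any finite tree of moves can be executed from the root down. For each unrewritten leaf $Y$, the final term has the form $C[Y]$.

Assume that there is no positive loop on a single variable. We show that the prefixes of any run $\pi$ have bounded weight from above. Call a returning call from $X$ with result $X'$ \emph{unbounded} if the paths from $X$ to $X'$ have arbitrarily large weights. A returning call that contains an unbounded call is itself unbounded.

Suppose that $\pi$ has infinitely many unbounded calls. Returning calls are finite, so infinitely many nodes of its tree carry one. By K\"onig's lemma there is an infinite branch each node of which has such a node below it. Let $X$ label infinitely many nodes of this branch. Choose one of them, $y$, then a node $z$ below $y$ carrying an unbounded call, and then an $X$-node $y'$ on the branch deeper than $z$. The moves from $y$ down to $z$ inclusive, and from $y$ down to $y'$ exclusive, form a loop on $X$. Replacing the call at $z$ by a sufficiently heavy path makes this loop positive, a contradiction.

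So $\pi$ has finitely many unbounded calls, and some $\beta\geq0$ bounds the weights of all its steps and returning calls. Take the tree of a prefix of $\pi$. If a node and a proper descendant have the same label, replace the subtree of the first by that of the second. The part removed is a loop on a variable, so the weight does not decrease. When no such pair remains, the tree has fewer than $2^{|Var|}$ nodes. Hence the prefix has weight at most $\beta\,2^{|Var|}$.

It follows that Problem 1 has a positive answer iff there is a positive loop on a variable. It remains to decide this. For $t\in Var\cup\{\varepsilon\}$, the rule sequences of the paths from $X$ to $t$ are generated, up to order, from the nonterminal $[X,t]$ of the following context-free grammar. Each $[X,X]$ produces the empty word, and
\[
\begin{array}{ll}
{}[X,\varepsilon]\Rightarrow\rho&\text{for }\rho:X\to\varepsilon,\\
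{}[X,t]\Rightarrow\rho\,[Y,t]&\text{for }\rho:X\to Y,\\
{}[X,t]\Rightarrow\rho\,[Y,t]\,[Y',\varepsilon]&\text{for }\rho:X\to Y\pp Y'\text{ (in either order)},\\
{}[X,t]\Rightarrow\rho\,[Z,\varepsilon]\,[Y,t]&\text{for }\rho:X\to Y.Z,\\
{}[X,t]\Rightarrow\rho\,[Z,V]\,\rho'\,[X',t]&\text{for }\rho:X\to Y.Z\text{ and }\rho':Y.V\to X'.
\end{array}
\]
Represent a returning call by $\rho\,[Z,\varepsilon]$ or $\rho\,[Z,V]\,\rho'$. There are then finitely many kinds of move, and the finite trees with root $X$ and an unrewritten leaf $Y$ form a regular tree language. So the paths from $X$ to terms $C[Y]$ are also generated, up to order, by a computable context-free grammar. Its emptiness test tells which variables $Y$ are reachable in a context. For each such $Y$, Parikh's theorem decides whether some path from $Y$ to a term $C[Y]$ has positive weight. This completes the proof. \qed

\end{document}
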